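# Generic Best Approximation without Separability

Claude

*Autonomous unpublished manuscript*

## Introduction

The starting point of this paper is the last theorem of Georgiev's work on the strong Drop theorem [7, Theorem 4.11]. Let $M$ be a nonempty closed subset of a *separable* Banach space $E$. Then, for a residual set of equivalent norms, the problem of best approximation from $M$ is well posed at all points of a dense $G_\delta$ subset of $E$. We say that a Banach space has *property* (G) if this conclusion holds for every such $M$. It has *property* (R) if every such $M$ admits at least one norm of this kind.

Separability enters [7] only through the Kuratowski–Ulam theorem: the underlying result on pairs (point, norm), [7, Theorem 4.10], holds in every Banach space. Moreover, reflexive spaces of any density have (G), by Lau's theorem [12] and known renorming results. Are there any other spaces with (G)?

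We prove that a nonseparable space with a quotient isomorphic to $c_0$ never has (G). Hence an order continuous Banach lattice has (G) if and only if it is separable or reflexive. No additional axiom is needed here. The same characterization holds for all Banach spaces if there is a nonmeager set of reals of cardinality $\aleph_1$, for instance under the continuum hypothesis.

The weaker property (R) is governed by the dominating number $\mathfrak d$. Weakly compactly generated (WCG) spaces of density less than $\mathfrak d$ have (R). Spaces of density at least $\mathfrak d$ whose dual is not weakly sequentially complete do not, and neither do nonreflexive spaces of density at least $\mathfrak c$. Thus $\mathfrak d$ is exactly the least density of a WCG space without (R). The space $c_0(\omega_1)$ fails (G), while its having (R) is independent of ZFC.

In the negative examples of Konjagin [11] (see also [2]) the norm is fixed first and the set depends on it. Here the set is fixed first. Topalova and Zlateva [18] recently refined Georgiev's theorem for bounded convex sets, still in separable spaces. The companion results of [7] on differentiability were extended to nonseparable spaces under Mazur intersection properties in [8]. I have found no published treatment of the question above.

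Section 1 contains the statements and Section 2 some lemmas. The negative results are proved in Section 3 and the positive one in Section 4. Section 5 gives applications and says what remains undecided.

## 1. The Statements

Let $(E,\|\cdot\|)$ be a real Banach space with unit ball $B_E$, and let $P$ be the set of its equivalent norms. The metric
$$\varrho(p,q)=\sup_{x\ne0}\big|\log\big(p(x)/q(x)\big)\big|$$
is complete on $P$ and induces the topology used in [7]. The closed $\varrho$-ball with center $p$ and radius $r$ is denoted by $U[p;r]$. For $p\in P$, let $p^*$ be the dual norm, and let $B_p$ and $B_p^{**}$ be the unit balls in $E$ and $E^{**}$. For $f\in E^*$ and $\delta\ge0$ consider the $w^*$-compact slice
$$S(p,f,\delta)=\{\xi\in B_p^{**}: f(\xi)\ge p^*(f)-\delta\}.$$

For a nonempty closed set $M$, let $p(x,M)$ be the $p$-distance from $x$ to $M$, and put
$$L_M(x,p,\delta)=\{z\in M:p(z-x)\le p(x,M)+\delta\}.$$
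Let $N(M,p)$ be the set of points having a $p$-nearest point in $M$. Let $W(M,p)$ be the set of points $x$ at which the problem is well posed, that is, $\operatorname{diam}L_M(x,p,\delta)\to0$ as $\delta\to0$. This is a $G_\delta$ subset of $E$ contained in $N(M,p)$. Define
$$\mathcal W(M)=\{p:W(M,p)\text{ is dense}\}\ \subset\ \mathcal N(M)=\{p:N(M,p)\text{ is dense}\}.$$
Property (G) says that $\mathcal W(M)$ is always residual, and (R) says that it is always nonempty.

Recall that $\operatorname{non}(\mathcal M)$ is the least cardinality of a nonmeager subset of a perfect Polish space. The number $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every function is dominated by one of its members; pointwise and eventual domination give the same number. Both cardinals lie between $\aleph_1$ and $\mathfrak c$ (see [1]).

**Theorem 1.1** (failure of the generic theorem). *Suppose that either*

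(a) *$E$ is nonseparable and has a quotient isomorphic to $c_0$, or*

(b) *$E$ is nonreflexive and $\operatorname{dens}E\ge\operatorname{non}(\mathcal M)$.*

*Then there is a nonempty bounded closed set $M\subset E$ such that $\mathcal N(M)$ is not residual in $P$.*

**Theorem 1.2** (one set against all norms). *Suppose that either*

(a) *$E$ is nonreflexive and $\operatorname{dens}E\ge\mathfrak c$, or*

(b) *$E^*$ is not weakly sequentially complete and $\operatorname{dens}E\ge\mathfrak d$.*

*Then there is a nonempty bounded closed set $M\subset E$ with $\mathcal N(M)=\emptyset$.*

**Theorem 1.3** (renorming below $\mathfrak d$). *Let $E$ be WCG with $\operatorname{dens}E<\mathfrak d$, and let $M\subset E$ be nonempty and closed. Then $\mathcal W(M)$ is nonmeager in every nonempty open subset of $P$.*

The WCG assumption cannot simply be dropped.

**Proposition 1.4.** *If $\ell_1(\omega_1)$ is a quotient of $E$, then $E$ fails* (R).

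We shall use the following known facts. As usual, LUR means locally uniformly rotund.

- **(F1)** On a WCG space the LUR norms form a residual subset of $P$ [19, 6].
- **(F2)** If $p$ is LUR and $z$ is a $p$-nearest point of $M$ to $x$, then the open segment from $x$ to $z$ lies in $W(M,p)$ [16]. Hence $\mathcal N(M)$ and $\mathcal W(M)$ contain the same LUR norms.
- **(F3)** If $E$ is reflexive, every LUR norm belongs to $\mathcal N(M)$ [12]. With (F1) and (F2), this gives (G) for reflexive spaces.
- **(F4)** A continuous function on a reflexive space is Fréchet subdifferentiable on a dense set [3].

## 2. The Lemmas

**Lemma 2.1.** *Let $E$ be infinite-dimensional, and let $\{M_\alpha\}$ be a nonempty family of at most $\operatorname{dens}E$ nonempty closed sets. Then there is a nonempty bounded closed set $M$ such that $\mathcal N(M)\subset\mathcal N(M_\alpha)$ and $\mathcal W(M)\subset\mathcal W(M_\alpha)$ for all $\alpha$.*

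**Proof.** Riesz's lemma and transfinite induction give a bounded family of points $a_{\alpha,n}$, $n\ge1$, at mutual distances at least $3$. Put
$$M=\bigcup_{\alpha,n}\big(a_{\alpha,n}+(n^{-1}M_\alpha\cap B_E)\big).$$
The pieces are closed and at mutual distances at least $1$, so $M$ is closed.

Fix $p$, $\alpha$ and a bounded open set $O$. The sets $L_{M_\alpha}(y,p,1)$, $y\in O$, are uniformly bounded. Hence, for large $n$, the distance from $a_{\alpha,n}+y/n$ to its own piece is $O(1/n)$, while its distance to the other pieces is bounded away from zero. For such $n$,
$$L_M(a_{\alpha,n}+y/n,\,p,\,\delta/n)=a_{\alpha,n}+n^{-1}L_{M_\alpha}(y,p,\delta)\qquad(y\in O,\ 0\le\delta\le1).$$
Both inclusions follow. ∎

The next lemma is of Brøndsted–Rockafellar type [4].

**Lemma 2.2.** *Let $\xi\in S(p,f,\delta)$, and let $C\subset E^*$ be nonempty, bounded and convex. Then there is $\xi'\in B_p^{**}$ such that:*

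1. *$g(\xi'-\xi)\ge-\delta$ for all $g\in C$;*
2. *for every $\delta'>0$ there is $g\in C$ with $\xi'\in S(p,f+g,\delta')$. This $g$ can be taken from any prescribed dense subset of $C$.*

**Proof.** Let $\xi'$ maximize the $w^*$-upper semicontinuous function $\Theta(x)=f(x)+\inf_{g\in C}g(x-\xi)$ on $B_p^{**}$. Then $\Theta(\xi')\ge f(\xi)\ge f(\xi')-\delta$, which is (1). By the minimax theorem,
$$\Theta(\xi')=\inf_{g\in C}\,[\,p^*(f+g)-g(\xi)\,].$$
If $g$ attains this infimum within $\delta'$, then $p^*(f+g)\le\Theta(\xi')+g(\xi)+\delta'\le(f+g)(\xi')+\delta'$. ∎

Two further observations will be useful. If $\xi\in S(q,f,\delta)$ and $\varrho(p,q)\le\varepsilon\le1$, then
$$e^{-\varepsilon}\xi\in S\big(p,f,\delta+3\varepsilon q^*(f)\big).\tag{1}$$
If $T:E\to X$ is a bounded operator and $r(x)=\max\{p(x),\|Tx\|\}$, then
$$B_r^{**}=\{\xi\in B_p^{**}:\|T^{**}\xi\|\le1\}.\tag{2}$$
Indeed, $x\mapsto(x,Tx)$ embeds $(E,r)$ isometrically into $(E,p)\oplus_\infty X$, and the second adjoint of an isometric embedding is isometric.

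For the rest of this section let $E$ be nonreflexive. By James [10] there are $c>0$, $x_k\in B_E$ and $g_n\in B_{E^*}$ such that $g_n(x_k)=c$ for $n\le k$ and $g_n(x_k)=0$ for $n>k$. Take $w^*$-cluster points $g$ of $(g_n)$ and $\xi_0\in B_{E^{**}}$ of $(x_k)$. Put
$$v_n=\tfrac12(g_n-g),\qquad \nu(\xi)=\inf_n v_n(\xi),\qquad Y=\overline{\operatorname{span}}\{v_n\}.$$
The function $\nu$ is $w^*$-upper semicontinuous, $\nu\le0$ on $E$, and $v_n(\xi_0)=c/2$ for all $n$.

Call $f\in Y$ *$p$-singular* if $f\neq0$ and $\nu(\xi)>0$ for some $\xi\in S(p,f,0)$. Define the closed sets
$$M_f=\{z\in E:f(z)\ge1+\psi(z)\},\qquad\psi(z)=\sum_n2^{-n}\max\{1-v_n(z),0\}.$$
Note that $\psi>0$ on $E$.

**Lemma 2.3.** *If $f$ is $p$-singular, then for all large integers $m$ the set $M_{f/m}$ is nonempty and $p\notin\mathcal N(M_{f/m})$.*

**Proof.** Let $\xi$ witness singularity. Replacing $f$ by $f/m$, we may assume that $\|f\|\le1/2$ and $\nu(\xi)\ge4p^*(f)$. Let $\|y\|<1$ and $s>d:=(1-f(y))/p^*(f)$. Then $v_n(y+s\xi)\ge1$ for all $n$.

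Take a net $x_a\in B_p$ converging weak\* to $\xi$. Then $\psi(y+sx_a)\to0$ and $f(y+sx_a)\to f(y)+sp^*(f)>1$. So $y+sx_a\in M_f$ eventually, whence $p(y,M_f)\le d$. On the other hand, every $z\in M_f$ has $f(z)>1$, and therefore $p(z-y)>d$. Thus $y$ has no nearest point. ∎

## 3. The Counterexamples

The main step is the following. Its proof is a Banach–Mazur construction, and the counting in part (d) is modelled on Scheepers' treatment of the Menger game [14].

**Proposition 3.1.** *Let $c_0$ be a quotient of $E$. Then there are nonempty closed sets $M_t\subset E$, $t\in\{0,1\}^{\mathbb N}$, with the following property. For every residual set $G\subset P$, we have $G\subset\mathcal N(M_t)$ for at most countably many $t$.*

**Proof.** (a) *The sets.* Let $Q:E\to c_0$ be a bounded linear surjection. Replacing the norm by $\max\{\varepsilon\|x\|,\|Qx\|\}$ with $\varepsilon$ small, we may assume that $Q(B_E)=B_{c_0}$. Then $Q^{**}(B_{E^{**}})=B_{\ell_\infty}$. Let $w_0,w_1,\dots$ be the coordinates of $Q$, and let $D$ be their rational span.

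A *label* is a triple $(\sigma,f,\lambda)$, where $\sigma$ is a finite binary string, $f\in D$, and $\lambda>0$ is rational. The label $(\sigma',f',\lambda')$ *follows* $(\sigma,f,\lambda)$ if $\sigma'$ properly extends $\sigma$ and
$$\|f'-f\|\le\lambda/2,\qquad\lambda'\le\lambda/2.\tag{3}$$
A *node of level $k$* is a sequence of $k+1$ labels which starts with $(\emptyset,w_0,10^{-4})$ and in which each later label follows its predecessor.

Let $I$ be the countable set of nodes. Write $(\sigma_i,f_i,\lambda_i)$ for the last label of $i$, and $I(i)$ for the set of nodes extending $i$, including $i$ itself. Then $\|f_j-f_i\|\le\lambda_i$ for $j\in I(i)$. Re-index $w_1,w_2,\dots$ as $\{u_i\}_{i\in I}$, and put
$$C_i=\{z:\|z\|\le2,\ u_i(z)\ge\tfrac12,\ f_i(z)\ge1+3\lambda_i\},\qquad M_t=\bigcup\{C_i:\sigma_i\subset t\}.$$
Since $(u_i(z))_i\in c_0(I)$ for every $z$, the family $\{C_i\}$ is locally finite. So $M_t$ is closed. It contains the nonempty set $C_i$ of the node of level $0$.

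(b) *Positions.* Let $G\supset\bigcap_{k\ge0}G_k$, where the $G_k$ are open and dense and $G_0=P$. Put $\eta_k=(1-2^{-k})/4$. A *position of level $k$* is a pair $(i,p)$, with $i$ a node of level $k$ and $p\in P$, such that:

- **(A)** $U[p;100\lambda_i]\subset G_k\cap U[\,\|\cdot\|;1/100\,]$;
- **(B)** for every $\zeta\in\{0,1\}^{I(i)}$ there is $\xi\in S(p,f_i,2^{-k-8}\lambda_i)$ with $|u_j(\xi)-\zeta_j|\le\eta_k$ for all $j\in I(i)$.

The node of level $0$ together with $\|\cdot\|$ is a position, because $Q^{**}(B_{E^{**}})=B_{\ell_\infty}$.

Fix a position $(i,p)$ of level $k$, and write $f=f_i$, $\lambda=\lambda_i$, $\delta=2^{-k-8}\lambda$. A *move* is a set $H\subset I(i)$ of nodes of level $k+1$ with two properties:

- distinct members of $H$ have incomparable strings;
- each pair $(f',\lambda')$ allowed by (3) equals $(f_j,\lambda_j)$ for infinitely many $j\in H$.

With a move we associate
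$$A=I(i)\setminus\Big(\{i\}\cup\bigcup_{j\in H}I(j)\Big),\qquad s(x)=4\sup_{j\in A}|u_j(x)|,$$
$$q=(1-20\lambda)p+20\lambda\max\{p,s\}.$$
Then $p\le q\le(1+61\lambda)p$, so $U[q;\delta]\subset U[p;100\lambda]$.

Let $Z$ be the compact set of those $\zeta\in\{0,1\}^{I(i)}$ which vanish on $A$. For $\zeta\in Z$, take $\xi$ from (B). Since $\eta_k\le1/4$, formula (2), applied to an operator into $c_0(A)$, gives $\xi\in B_q^{**}$. As $q^*\le p^*$, we obtain
$$\xi\in S(q,f,\delta),\qquad q^*(f)\ge p^*(f)-\delta.\tag{4}$$

(c) *Every move has a successor.* By a successor we mean a position $(j,p')$ with $j\in H$ and $U[p';100\lambda_j]\subset U[q;\delta]$.

Choose $p'$ and a rational $\lambda'\in(0,\lambda/2]$ such that $U[p';100\lambda']\subset G_{k+1}\cap U[q;\delta]$. Put $\delta'=2^{-k-9}\lambda'$. For $f'\in D$ with $\|f'-f\|\le\lambda/2$, let $Z(f')$ be the set of $\zeta\in Z$ for which some $\xi'\in S(p',f',\delta')$ satisfies
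$$|u_l(\xi')-\zeta_l|\le\eta_{k+1}\quad\text{for all }l\in I(i).$$
These sets are closed, by $w^*$-compactness of the slices.

They also cover $Z$. Indeed, let $\zeta\in Z$ and let $\xi$ be as in (4). By (1), $e^{-\delta}\xi\in S(p',f,5\delta)$. Apply Lemma 2.2 to this point, with $C$ equal to $\lambda/2$ times the absolutely convex hull of $\{u_l:l\in I(i)\}$. We get $g\in C\cap D$ and $\xi'\in S(p',f+g,\delta')$ such that, for $l\in I(i)$,
$$|u_l(\xi')-\zeta_l|\le\eta_k+2\delta+10\delta/\lambda\le\eta_k+2^{-k-3}=\eta_{k+1}.$$

By Baire's theorem there are $f'$, $\zeta^0\in Z$ and a finite set $F\subset I(i)$ such that $Z(f')$ contains every $\zeta\in Z$ agreeing with $\zeta^0$ on $F$. The sets $I(j)$, $j\in H$, are pairwise disjoint. So we can choose $j\in H$ with $(f_j,\lambda_j)=(f',\lambda')$ and $I(j)\cap F=\emptyset$. Every element of $\{0,1\}^{I(j)}$, extended by $\zeta^0$, lies in $Z(f')$. Thus $(j,p')$ satisfies (A) and (B).

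(d) *The exceptional set.* For a position $\pi=(i,p)$, let $\Sigma(\pi)$ be the set of all strings $\sigma_j$ arising from successors $(j,p')$ of moves at $\pi$. For each such string fix one move and one successor producing it. Let $X(\pi)$ be the set of those $t\supset\sigma_i$ which have no initial segment in $\Sigma(\pi)$.

The set $X(\pi)$ is finite. Otherwise it has an accumulation point. We then find infinitely many pairwise incomparable strings properly extending $\sigma_i$, each an initial segment of a point of $X(\pi)$. Distribute the pairs allowed by (3) among these strings, using each pair infinitely often. This is a move, so by (c) one of the strings belongs to $\Sigma(\pi)$, a contradiction.

Only countably many positions can be reached from the initial one through the fixed successors. Let $t$ lie outside the countable union of their sets $X(\pi)$. Then there is an infinite sequence of positions $(i_k,p_k)$, each a successor of the preceding one, with $\sigma_{i_k}\subset t$ for all $k$.

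Write $f_k,\lambda_k,\delta_k,H_k,A_k,s_k,q_k$ for the objects at stage $k$. The nested balls $U[p_k;100\lambda_k]$ shrink to a norm $p\in G$, and $f_k$ converges to some $f$. Moreover,
$$\|f-f_k\|\le\lambda_k,\qquad\varrho(p,q_k)\le\delta_k\le\lambda_k/256.$$

(e) *No point $y$ with $\|y\|<1/100$ has a $p$-nearest point in $M_t$.* Put $d=(1-f(y))/p^*(f)$. Since $\|f-w_0\|\le10^{-4}$ and $\varrho(p,\|\cdot\|)\le1/100$, we have $0.98<p^*(f)<1.02$ and $0.97<d<1.03$.

By (B) and Goldstine's theorem there are $x_k\in B_{p_k}$ with $u_{i_k}(x_k)>2/3$ and $f_k(x_k)\to p^*(f)$. If $d<r<1.1$, then $y+rx_k\in C_{i_k}$ for large $k$. Also $\limsup p(x_k)\le1$. Hence $p(y,M_t)\le d$.

It remains to exclude a point $z\in C_j$, with $\sigma_j\subset t$, such that $x=z-y$ satisfies $p(x)\le d$. Such a point has $f(z)\le1$.

If $j=i_k$ for some $k$, then $f(z)\ge f_k(z)-2\lambda_k>1$, which is impossible.

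Otherwise let $i_k$ be the longest of our nodes which is an initial segment of $j$. The only member of $H_k$ whose string is an initial segment of $t$ is $i_{k+1}$. Therefore $j\in A_k$. So $s_k(x)\ge1.96$, whereas $p_k(x)<1.05$, and
$$p_k(x)+18\lambda_k\le q_k(x)\le e^{\delta_k}d\le d+\lambda_k.$$
By (4),
$$p_k^*(f)\le q_k^*(f_k)+\delta_k+1.02\lambda_k\le q_k^*(f)+\delta_k+2.04\lambda_k\le p^*(f)+3\lambda_k.$$
Consequently
$$f(z)\le f(y)+(p^*(f)+3\lambda_k)(d-17\lambda_k)\le1-13\lambda_k.$$
But $\|f-f_j\|\le2\lambda_k$ and $\|z\|\le2$, so $f(z)\ge f_j(z)-4\lambda_k>1-4\lambda_k$. This contradiction shows that $p\in G\setminus\mathcal N(M_t)$. ∎

**Proof of Theorem 1.1.** (a) Apply Lemma 2.1 to $\aleph_1$ of the sets $M_t$. If the resulting $\mathcal N(M)$ were residual, Proposition 3.1 would fail for $G=\mathcal N(M)$.

(b) Use the notation preceding Lemma 2.3. Put $\theta=\nu(\xi_0)/2$ and $Y_+=\{f\in Y:f(\xi_0)>0\}$. We claim:

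(∗) *If $G\subset P$ is residual, then the set of $f$ which are $p$-singular for some $p\in G$ is residual in $Y_+$.*

Call a pair of nonempty open sets $V\subset P$, $O\subset Y_+$ *admissible* if for each $f\in O$ there are $q\in V$ and $\xi\in S(q,f,0)$ with $\nu(\xi)>\theta$. By (2), whenever $\xi\in B_p^{**}$ and $f(\xi)>0$, the norm $q=\max\{p,|f|/f(\xi)\}$ satisfies
$$\xi\in S(q,f,0),\qquad\varrho(p,q)=\log\big(p^*(f)/f(\xi)\big).\tag{5}$$
In particular $(P,Y_+)$ is admissible.

Let $G\supset\bigcap_{k\ge1} G_k$ with $G_k$ open and dense. Let $(V,O)$ be admissible, let $O_1\subset O$ be nonempty and open, and fix $k$. Take a closed ball of $Y$ inside $O_1$, with center $f$ and radius $\lambda>0$. Let $q,\xi$ correspond to $f$.

Choose $p\in V\cap G_k$ very close to $q$, and apply (1) and Lemma 2.2 with $C=\lambda\operatorname{co}\{v_n\}$. We obtain $\xi'\in B_p^{**}$ with $\nu(\xi')>\theta$, and functionals $f'$ in our ball for which $p^*(f')-f'(\xi')$ is arbitrarily small. The ball is bounded away from $0$, so $p^*(f')/f'(\xi')$ can be made arbitrarily close to $1$.

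Take an open ball $V'$ about $p$ with $\overline{V'}\subset V\cap G_k$ and $\operatorname{diam}V'<1/k$. By (5), a suitable $f'$ has an open neighborhood $O'\subset O_1$ such that $(V',O')$ is admissible.

Using maximal disjoint families, we construct for each $k$ a family of such pairs. Each pair refines, in the way just described, a pair of stage $k-1$, and the sets $O'$ of stage $k$ are disjoint with dense union in $Y_+$.

A functional $f$ belonging to all these unions determines a nested sequence $V_k$, shrinking to some $p\in G$. There are $q_k\in V_k$ and $\xi_k\in S(q_k,f,0)$ with $\nu(\xi_k)>\theta$. Any $w^*$-cluster point $\xi$ of $(\xi_k)$ lies in $S(p,f,0)$ and has $\nu(\xi)\ge\theta$. This proves (∗).

Finally, take a nonmeager set $\Phi\subset Y_+$ of cardinality $\operatorname{non}(\mathcal M)$. Apply Lemma 2.1 to the nonempty sets $M_{f/m}$, where $f\in\Phi$ and $m\ge1$. By (∗) and Lemma 2.3, no residual set is contained in $\mathcal N(M)$. ∎

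**Proof of Theorem 1.2.** (a) Since $|Y|=\mathfrak c$, Lemmas 2.1 and 2.3 reduce the problem to finding a $p$-singular functional for each $p\in P$.

Take $\xi_1\in B_p^{**}$ with $\nu(\xi_1)=2\theta>0$, and put $f_1=0$. Lemma 2.2, with $C=2^{-k}\operatorname{co}\{v_n\}$, gives inductively
$$\xi_k\in S(p,f_k,4^{-k}\theta),\qquad f_{k+1}\in f_k+2^{-k}\operatorname{co}\{v_n\},\qquad\nu(\xi_{k+1})\ge\nu(\xi_k)-2^{-k}\theta.$$
The limit $f$ of $(f_k)$ is nonzero because $f(\xi_0)>0$. A $w^*$-cluster point $\xi$ of $(\xi_k)$ lies in $S(p,f,0)$ and has $\nu(\xi)\ge\theta$. So $f$ is $p$-singular.

(b) For $f\neq0$, a point outside the half-space $\{f\ge1\}$ has a $p$-nearest point in it only if $f$ attains its $p$-norm. By Lemma 2.1 it suffices to find at most $\mathfrak d$ nonzero functionals such that, for every $p$, one of them does not attain its $p$-norm.

Take a weakly Cauchy sequence in $E^*$ which does not converge weakly. Subtract its $w^*$-limit and discard finitely many terms. We get a weakly Cauchy, $w^*$-null sequence, again denoted by $(v_n)$, with $\inf_nv_n(\xi)>0$ for some $\xi\in E^{**}$. Let $\{d_m\}$ enumerate its rational span, and put $\Delta_n=\operatorname{co}\{v_l:l\ge n\}$.

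Let $J_1<J_2<\cdots$ be finite intervals of integers. The functions $\xi\mapsto\max_{l,l'\in J_i}|(v_l-v_{l'})(\xi)|$ are continuous on $(B_{E^{**}},w^*)$, uniformly bounded, and tend pointwise to $0$. So they are weakly null. By Mazur's theorem, for each $\eta>0$ there are finitely many rational weights $a_i\ge0$, with sum $1$, such that
$$\Big\|\sum_ia_i(b_i-b_i')\Big\|\le\eta\quad\text{whenever }b_i,b_i'\in\operatorname{co}\{v_l:l\in J_i\}.\tag{6}$$

To each $h\in\mathbb N^{\mathbb N}$ with $h(n)>n$ for all $n$ we now assign a functional. Put $f_0=0$, and suppose $f_k=d_m$. Choose $n_k\ge h(\max\{m,k\})$ larger than the previously chosen $n_0,\dots,n_{k-1}$. Let
$$l_1=n_k,\qquad l_{i+1}=h(l_i)+1,\qquad J_i=[l_i,h(l_i)].$$
Take weights as in (6) for $\eta=4^{-k}/h(0)$, and set
$$g_k=\sum_ia_iv_{l_i},\qquad f_{k+1}=f_k+2^{-k-1}g_k.$$
Let $f=f^h=\lim f_k$. Then $t_k:=2^k(f-f_k)$ belongs to $\overline{\Delta_{n_k}}$. In particular $f\neq0$.

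Fix $p$. Put $\theta=\inf p^*(\Delta_0)>0$ and $\delta_k=4^{-k}\theta/12$. The numbers
$$\beta_n(m,k)=\inf\{p^*(d_m+2^{-k}g):g\in\Delta_n\}$$
increase with $n$ to a finite limit $\beta(m,k)$. Choose $H(n)>n$ so large that, for all $m,k\le n$:

- (i) $\beta_{H(n)}(m,k)\ge\beta(m,k)-\delta_k$;
- (ii) some $b\in\operatorname{co}\{v_l:n\le l\le H(n)\}$ satisfies $p^*(d_m+2^{-k}b)\le\beta(m,k)+\delta_k$.

Also take $H(0)$ so large that $p^*\le\theta H(0)\|\cdot\|/12$ on $E^*$. We claim that $f=f^h$ does not attain its $p$-norm whenever $h\ge H$. A dominating family of functions $h$ then finishes the proof.

Let $f_k=d_m$. Apply (ii) in each $J_i$, and then convexity and (6). This gives $p^*(f_k+2^{-k}g_k)\le\beta(m,k)+2\delta_k$. By (i), $p^*(f)=p^*(f_k+2^{-k}t_k)\ge\beta(m,k)-\delta_k$. Therefore
$$2p^*(f_{k+1})\le p^*(f_k)+p^*(f)+3\delta_k.$$

The rest is the familiar argument of James and Simons [15]. The numbers $\gamma_k=2^k(p^*(f)-p^*(f_k))$ satisfy $\gamma_0\ge\theta$ and $\gamma_{k+1}\ge\gamma_k-3\cdot2^k\delta_k$. Hence $\gamma_k\ge\theta/2$ for all $k$. If $x\in B_p$ and $f(x)=p^*(f)$, then $t_k(x)\ge\gamma_k\ge\theta/2$. This is impossible, since $(t_k)$ is $w^*$-null. ∎

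The next proof uses pressing down much as Talagrand [17] did for $C[0,\omega_1]$.

**Proof of Proposition 1.4.** Let $Q:E\to\ell_1(\omega_1)$ be a bounded linear surjection, and put $f_\alpha(x)=\sum_{\gamma\ge\alpha}(Qx)(\gamma)$. For each $x$, the function $\alpha\mapsto f_\alpha(x)$ is continuous on $\omega_1$ and eventually zero.

Suppose that (R) holds. Lemma 2.1, applied to the half-spaces $\{f_\alpha\ge1\}$, gives a norm $p$ such that each $f_\alpha$ strongly exposes a point $x_\alpha$ of $B_p$.

For every limit ordinal $\beta<\omega_1$, choose a rational $a_\beta<p^*(f_\beta)$ such that $\{x\in B_p:f_\beta(x)>a_\beta\}$ has $p$-diameter less than $1$. Choose also $r(\beta)<\beta$ such that $f_\alpha(x_\beta)>a_\beta$ whenever $r(\beta)<\alpha\le\beta$. By Fodor's lemma, $a_\beta=a$ and $r(\beta)=r$ are constant on an uncountable set.

Take $\alpha<\beta$ in this set with $f_\beta(x_\alpha)=0$. Both $x_\alpha$ and $x_\beta$ lie in the slice $\{f_\alpha>a\}$. Yet $p(x_\beta-x_\alpha)\ge f_\beta(x_\beta-x_\alpha)/p^*(f_\beta)=1$, a contradiction. ∎

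## 4. The Renorming

Let $E$ be WCG. By [5] there is a bounded operator $T:R\to E$ with dense range, where $R$ is reflexive. Put $K_m=mT(B_R)$. Fix a nonempty closed set $M\neq E$, and write $L$ for $L_M$.

In [7] a drop is formed over a point. Here we form it over a weakly compact set, so that it serves many points at once.

**Lemma 4.1.** *Let $p\in P$, $0<\varepsilon\le1/4$ and $0<\eta\le1/6$. Let $p_m\in U[p;\varepsilon]$ be the norm with unit ball*
$$\operatorname{co}\big(B_p\cup(1+\varepsilon)(B_p\cap K_m)\big).$$
*For each $y\notin M$, the following holds for all large $m$. For every $q\in U[p_m;\varepsilon\eta]$ there are $\delta>0$ and $n$ such that*
$$L(y,q,\delta)\subset y+K_n+17\eta\,q(y,M)B_q.$$

**Proof.** The convex hull is closed because $B_p\cap K_m$ is weakly compact. Put $d=p(y,M)$ and $\gamma=\varepsilon\eta$. Since $\bigcup K_m$ is dense, $p_m\to p/(1+\varepsilon)$ pointwise. So $p_m(y,M)<de^{\gamma}/(1+\varepsilon)$ for large $m$.

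Fix such an $m$, and let $q\in U[p_m;\gamma]$. For small $\delta$, every $z\in L(y,q,\delta)$ satisfies $p_m(z-y)\le s$, where $s:=de^{3\gamma}/(1+\varepsilon)\le d$. Thus
$$z-y=s\big[\alpha b+(1-\alpha)(1+\varepsilon)k\big],\qquad b\in B_p,\quad k\in B_p\cap K_m,\quad0\le\alpha\le1.$$
From $d\le p(z-y)\le s(1+\varepsilon-\alpha\varepsilon)$ we get $\alpha\varepsilon/(1+\varepsilon)\le3\gamma$, so $\alpha\le6\eta$. Hence $z-y\in2dK_m+6\eta dB_p$. It remains to note that $\varrho(p,q)\le1/2$ and $6e<17$. ∎

The next lemma localizes the argument of Lau [12] and Borwein–Fitzpatrick [2] to the range of $T$.

**Lemma 4.2.** *Let $q$ be an LUR norm. Suppose that, for all $y$ in a dense subset $D$ of $E\setminus M$ and all $\eta>0$, there are $\delta>0$ and $m$ with $L(y,q,\delta)\subset y+K_m+\eta B_q$. Then $q\in\mathcal W(M)$.*

**Proof.** Write $d(y)=q(y,M)$. Let $\Omega_n$ consist of those $y\notin M$ for which there are $\delta>0$, a weakly compact set $K$, and $g$ with $q^*(g)\le1$, such that
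$$L(y,q,\delta)\subset K+n^{-1}B_q,\qquad\inf\{g(z-y):z\in L(y,q,\delta)\}>d(y)-3/n.$$
This set is open, because $L(y',q,\delta/3)\subset L(y,q,\delta)$ whenever $q(y'-y)<\delta/3$.

(a) *Denseness.* Let $y\in D$, and take $\delta,m$ for $\eta=1/(2n)$. By (F4) there are arbitrarily small $r_0\in R$ such that, with $y'=y+Tr_0$, the function $r\mapsto d(y'+Tr)$ has a Fréchet subderivative $\varphi$ at $0$. For small $r_0$ we have $y'\notin M$ and
$$L(y',q,\delta/3)\subset y'+K_{m+1}+\eta B_q.$$
Since $|\varphi(r)|\le q(Tr)$, the Hahn–Banach theorem gives $\varphi=-g\circ T$ with $q^*(g)\le1$. Choose $t\in(0,1)$ such that
$$d(y'+tTr)\ge d(y')-t\,g(Tr)-t\eta\qquad(\|r\|\le m+1).$$

Let $z\in L(y',q,\min\{\delta/3,t\eta\})$. Write $z-y'=Tr+e$, with $\|r\|\le m+1$ and $q(e)\le\eta$. Then
$$d(y'+tTr)\le q\big((1-t)(z-y')+te\big)\le(1-t)d(y')+2t\eta.$$
Thus $g(Tr)\ge d(y')-3\eta$, and $g(z-y')\ge d(y')-2/n$. So $y'\in\Omega_n$, and $\Omega_n$ is dense in $E\setminus M$.

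(b) *Existence.* Let $y\in\bigcap_n\Omega_n$, and let $(z_k)$ be a minimizing sequence for $y$. For every $n$ it lies within $1/n$ of a weakly compact set. By Grothendieck's criterion it is relatively weakly compact, so we may assume that $z_k\to z$ weakly.

The functionals $g$ give $q(z-y)\ge d(y)-3/n$ for all $n$. Hence $q(z-y)=d(y)=\lim q(z_k-y)$. Since $q$ is LUR, $z_k\to z$ in norm, so $z$ is a nearest point. Baire's theorem and (F2) complete the proof. ∎

**Proof of Theorem 1.3.** The case $M=E$ is trivial. Let $V\subset P$ be nonempty and open, and let $G_0,G_1,\dots$ be open and dense. We must find $q\in\mathcal W(M)\cap V\cap\bigcap G_k$. By (F1) we may assume that $\bigcap G_k$ consists of LUR norms.

We define closed balls $U_s$, indexed by finite sequences $s$ of integers, starting with any $U_\emptyset\subset V$ of positive radius. If $s$ has length $k$, choose $p^s$ and $0<\varepsilon_s\le2^{-k-2}$ with $U[p^s;2\varepsilon_s]\subset U_s\cap G_k$. Apply Lemma 4.1 to $p^s$, $\varepsilon_s$ and $\eta_k=1/(k+6)$, and put
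$$U_{s^\frown m}=U[p^s_m;\varepsilon_s\eta_k]\subset U_s\cap G_k.$$

Let $D$ be a dense subset of $E\setminus M$ with $|D|<\mathfrak d$. For $y\in D$, let $F_y(s)$ be an integer from which on the conclusion of that lemma holds for $y$.

We use the diagonal argument for the Menger property, which goes back to Hurewicz [9]. Let $H_y(n)$ be the maximum of $n+1$ and of the numbers $F_y(s)$, where the length and all entries of $s$ are at most $n$. Denote the $k$th iterate of $H_y$ by $H_y^k$. Since $|D|<\mathfrak d$, there is a strictly increasing $a\in\mathbb N^{\mathbb N}$, with $a(0)\ge1$, which is not eventually dominated by any of the functions $k\mapsto H_y^k(k)$.

For each $y\in D$ we have $a(k)\ge F_y(a|k)$ for infinitely many $k$. Otherwise $a(k)\le H_y(a(k-1))$ for all large $k$, and iteration gives $a(k)\le H_y^k(k)$ eventually.

The balls $U_{a|k}$ shrink to a norm $q\in V\cap\bigcap G_k$. Since $\eta_k\to0$, Lemma 4.1 shows that $q$ satisfies the hypothesis of Lemma 4.2. ∎

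## 5. Applications

**Corollary 5.1.** *An order continuous Banach lattice has* (G) *if and only if it is separable or reflexive.*

**Proof.** Sufficiency follows from [7] and (F3). A nonreflexive order continuous Banach lattice contains a complemented copy of $c_0$ or of $\ell_1$ [13, Sections 2.3 and 2.4]. In either case it has $c_0$ as a quotient, and Theorem 1.1(a) applies. ∎

In particular, among the spaces $c_0(\Gamma)$, $\ell_1(\Gamma)$ and $L_1(\mu)$, only the separable ones have (G). Theorems 1.1(b) and 1.2(a) give the corresponding statement for arbitrary spaces.

**Corollary 5.2.** *If $\operatorname{non}(\mathcal M)=\aleph_1$, then a Banach space has* (G) *if and only if it is separable or reflexive. Under the continuum hypothesis the same is true of* (R).

**Corollary 5.3.** *A WCG space whose dual is not weakly sequentially complete has* (R) *if and only if its density is less than $\mathfrak d$. An arbitrary space $L_1(\mu)$ has* (R) *if and only if it is isometric to the $L_1$-space of a finite measure and its density is less than $\mathfrak d$.*

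**Proof.** The first assertion combines Theorems 1.2(b) and 1.3.

For the second, write $L_1(\mu)$ as an $\ell_1$-sum of nonzero $L_1$-spaces of finite measures. If there are uncountably many summands, Proposition 1.4 applies, and the space is not WCG. Otherwise it is the $L_1$-space of a finite measure, hence WCG. If it is infinite-dimensional, its dual contains $c_0$, and the first assertion applies. The finite-dimensional case is covered by [7]. ∎

For example, $\ell_1\oplus\ell_2(\Gamma)$ has (R) exactly when $|\Gamma|<\mathfrak d$.

**Corollary 5.4.** *Assuming that ZFC is consistent, the statement "$c_0(\omega_1)$ has* (R)*" is independent of it. If $\mathfrak d>\aleph_1$, then $c_0(\omega_1)$ contains a bounded closed set $M$ for which $\mathcal W(M)$ does not have the Baire property.*

**Proof.** By Theorem 1.2(a) the statement is false under the continuum hypothesis. By Theorem 1.3 it is true if $\mathfrak d>\aleph_1$, which is consistent [1]. In the latter case take $M$ from Theorem 1.1(a). Then $\mathcal W(M)$ is nonmeager in every nonempty open set but is not residual, so it cannot have the Baire property. ∎

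Two points are not settled here. First, I do not know whether the characterization of (G) in Corollary 5.2 is a theorem of ZFC. A counterexample would have density less than $\operatorname{non}(\mathcal M)$ and no quotient $c_0$. The space $J\oplus\ell_2(\omega_1)$, with $J$ the James space, is a natural test case. Second, the results above do not decide (R) for $c_0(\Gamma)$ when $\mathfrak d\le|\Gamma|<\mathfrak c$.
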